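# Computing Densities with Discrete Shocks: Norm Convergence without Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stationary density of a dynamic model whose shocks have been replaced by finitely many values. The law of motion is analytic, invertible and uniformly contracting on a ball in $\mathbb R^d$, and the true shocks are bounded and have a density. A rank condition on derivatives up to third order excludes linear and other degenerate models. For IID shocks, we prove that every shock distribution sufficiently close to the true one in the weak topology generates a stationary density. For each $p<\infty$, its $L_p$ error is at most a constant times the quadrature error on smooth functions. In particular, the empirical distribution of the shocks yields a root-$n$ asymptotically normal density estimator that needs no bandwidth and no transition density. Existence and norm convergence extend to Markov shocks with transition ratios bounded above and below.

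**Keywords:** Stationary densities, discretization, absolute continuity
**JEL Classification Codes:** C14, C15, C63

## 1 Introduction

Dynamic economic models are seldom computed with the shocks used to specify them. A continuous shock is typically replaced by quadrature nodes, a finite Markov chain, or a pool of residuals. The researcher then reports the stationary distribution of the modified model, often in the form of a density. This paper asks whether that density exists, and whether it is close to the true one.

Braun, Li and Stachurski (2009) compute densities by averaging conditional densities over simulated data. They obtain $L_1$ consistency and a root-$n$ functional central limit theorem. Discrete shocks remove the basis of this theory, since the next state then takes finitely many values and there is no transition density. In their incomplete markets example, the authors discretize the state as well and estimate a probability mass function. Its relation to a density of the original model is not addressed.

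The difficulty is real. With a continuous state and discrete shocks, the stationary distribution is a fractal measure. For a linear autoregression it can fail to have a density along arbitrarily fine discretizations (example 2.1).

We show that nonlinearity removes this problem. The state can have any dimension, and there can be fewer shocks than states. We assume an analytic, invertible and uniformly contracting law of motion on a compact state space, bounded shocks with a density, and a third-order rank condition. With IID shocks, we obtain three conclusions.

1. *Every* sufficiently accurate approximation of the shock distribution produces a stationary density. No condition is placed on the arithmetic of the nodes or weights.
2. The $L_p$ error of this density is of the order of the quadrature error. For Gaussian quadrature it falls faster than any power of the number of nodes.
3. If the shock distribution is replaced by the empirical distribution of $n$ observations, the error is asymptotically Gaussian in $L_p$ at rate $n^{-1/2}$. This holds for all $1\le p<\infty$.

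Existence and norm convergence also hold for a class of Markov shocks that includes Tauchen's (1986) method on a compact shock space.

Section 2 states the results, and section 3 compares them with earlier work. Section 4 gives applications, and section 5 concludes. Proofs are in section 6.

## 2 Density Computation with Discrete Shocks

### 2.1 Motivation

Consider the model
$$X_{t+1}=F(X_t,W_t),\qquad (W_t)\overset{\rm IID}{\sim}\mu. \tag{1}$$
The true shock distribution $\mu_0$ has a density, while the distribution $\mu$ used in computation has finite support.

**Example 2.1.** Let $F(x,w)=x/2+w$ with $w\in[0,1]$. Approximate $\mu_0$ by a distribution $\mu'$ on the lattice $h\mathbb Z$, and put $\mu=(1-\epsilon)\mu'+\epsilon\delta_0$. At frequency $2^{n+1}\pi/h$, the characteristic function of the stationary distribution equals $\prod_{j\ge1}\hat\mu(2^{1-j}\pi/h)$. This number does not depend on $n$, and it is nonzero for all but countably many $\epsilon$. By the Riemann–Lebesgue lemma there is no stationary density, however small $h$ and $\epsilon$ may be. The argument is that of Erdős (1939).

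In this example the lattice survives iteration. For a nonlinear model, regard $X_n$ as a random function of $X_0$. We show that the higher Taylor coefficients of this function are well spread out at exponentially fine scales, even though the shocks are discrete. The values of a random polynomial at many points behave like independent variables. Averaging over $X_0$ therefore cancels any fine pattern in the distribution of $X_n$.

### 2.2 Definitions

Let $\mathbb X\subset\mathbb R^d$ be a closed ball, and let $\mathbb W\subset\mathbb R^{d'}$ be a closed cube. Throughout, $\mu_0$ is an absolutely continuous probability measure on $\mathbb W$. Neighborhoods of $\mu_0$ are open sets in the weak topology on all probability measures on $\mathbb W$. Write $F_w:=F(\cdot,w)$.

**Assumption 2.1.** $F$ is real analytic on a neighborhood of $\mathbb X\times\mathbb W$. Each $F_w$ maps $\mathbb X$ one-to-one into its interior. Each Jacobian $DF_w(x)$, $x\in\mathbb X$, is invertible and has operator norm less than one.

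By compactness we can fix $\lambda\in(0,1)$ and $\Lambda\ge2$ with $\|DF_w\|\le\lambda$ and $|\det DF_w|\ge\Lambda^{-d}$. Contraction implies that (1) has a unique stationary distribution for every $\mu$.

For a shock path $\omega=(w_1,\dots,w_n)$, let $g_\omega:=F_{w_n}\circ\cdots\circ F_{w_1}$. The *impulse fields* of $\omega$ are
$$\xi^\omega_{t,i}(x):=Dg_\omega(x)^{-1}\,\frac{\partial g_\omega(x)}{\partial w_{t,i}}\qquad(t\le n,\ i\le d').$$
Each gives the change in the initial state that has the same effect as a change in one shock. Let $\mathcal V$ be the linear span of the impulse fields of all paths.

Let $\mathcal P_k$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $k$, identified with their coefficient vectors. The *$k$-jet* $j^k_xg\in\mathcal P_k$ is the degree $k$ Taylor polynomial of $v\mapsto g(x+v)$ at zero.

**Assumption 2.2.** (i) $j^0_x\mathcal V=\mathbb R^d$ for every $x\in\mathbb X$. (ii) $j^3_x\mathcal V=\mathcal P_3$ for at least one $x\in\mathbb X$.

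Part (i) is forward accessibility: over time, the shocks can move the state in every direction. Part (ii) says that they can also move its first three derivatives with respect to the initial condition.

Let $C^r_0$ be the $C^r$ functions on $\mathbb R^d$ that vanish outside $\mathbb X$. Define
$$T_wu:=\frac{u}{|\det DF_w|}\circ F_w^{-1},\qquad P_\mu u:=\int T_wu\,\mu(dw),$$
with $T_wu=0$ outside $F_w(\mathbb X)$. If $X_t$ has density $u$, then $X_{t+1}$ has density $P_\mu u$. The quadrature error of order $s\in\mathbb N$ is
$$d_s(\mu):=\sup\Big\{\Big|\int h\,d\mu-\int h\,d\mu_0\Big|:\ \|h\|_{C^s(\mathbb W)}\le1\Big\}.$$
All $L_p$ norms refer to Lebesgue measure.

### 2.3 Main Results

**Theorem 2.1.** *Let assumptions 2.1 and 2.2 hold, and let $1\le p<\infty$. There are a neighborhood $\mathcal N$ of $\mu_0$ and constants $C<\infty$ and $\theta<1$ with the following property. For every $\mu\in\mathcal N$, the stationary distribution of (1) has a density $\psi_\mu\in L_p$, and*
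$$\|P_\mu^tu-\psi_\mu\|_p\le C\theta^t\|u\|_{C^1}$$
*for all $t\ge0$ and all densities $u\in C^1_0$.*

Smoothness of the initial distribution cannot simply be dropped. If $\mu$ has finite support and $X_0$ is constant, then every $X_t$ is discrete.

The next result gives the accuracy of the approximation. Write $\psi:=\psi_{\mu_0}$ and $P:=P_{\mu_0}$.

**Theorem 2.2.** *In the setting of theorem 2.1, $\psi$ is infinitely differentiable, and the series $\Phi_w:=\sum_{t\ge0}P^t(T_w\psi-\psi)$ converges in every $C^r_0$. For each $s$ there is a constant $C_s$ such that, for all $\mu\in\mathcal N$,*
$$\|\psi_\mu-\psi\|_p\le C_s\,d_s(\mu),\qquad \Big\|\psi_\mu-\psi-\int\Phi_w\,\mu(dw)\Big\|_p\le C_s\,d_s(\mu)^2. \tag{2}$$

**Corollary 2.1.** *In the same setting, let $\mu_n$ be the empirical distribution of $n$ IID draws from $\mu_0$. Put $\psi_n:=\psi_{\mu_n}$ if $\mu_n\in\mathcal N$, and $\psi_n:=0$ otherwise. With probability one, $\mu_n\in\mathcal N$ eventually and $\|\psi_n-\psi\|_p\to0$. Moreover, $\sqrt n(\psi_n-\psi)$ converges in distribution in $L_p$ to a centered Gaussian with the covariance of $\Phi_W$, where $W\sim\mu_0$.*

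To accommodate persistent shocks, fix $K\ge1$. Call $(\mu,\rho)$ a *$K$-chain* if $\rho\colon\mathbb W^2\to[1/K,K]$ is measurable and $\int\rho(w,w')\mu(dw')=1$ for all $w$. The shocks in (1) are now Markov, with kernel $\rho(w,w')\mu(dw')$.

**Theorem 2.3.** *Let assumptions 2.1 and 2.2 hold, and fix $K\ge1$ and $1\le p<\infty$. There are a neighborhood $\mathcal N$ of $\mu_0$ and constants $C,\alpha>0$ with the following property. For every $K$-chain with $\mu\in\mathcal N$, the process $(X_t,W_t)$ has a unique stationary distribution, and its $X$-marginal has a density in $L_p$. Any two such densities satisfy*
$$\|\psi'-\psi''\|_p\le C\,\mathsf W_1(\psi',\psi'')^\alpha,$$
*where $\mathsf W_1$ is the Wasserstein distance.*

Within this class, therefore, weak convergence of stationary distributions implies norm convergence of densities.

Example 2.1, with $\mathbb X=[-1,3]$, satisfies every hypothesis of theorem 2.1 except assumption 2.2(ii), so that condition cannot be omitted. The next lemma shows that it is mild.

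**Lemma 2.1.** *Let $F$ satisfy assumptions 2.1 and 2.2(i).*

*(a) If $d=1$, then assumption 2.2(ii) holds if and only if $\dim\mathcal V\ge4$.*

*(b) There is a polynomial map $\bar F$ such that $(1-\epsilon)F+\epsilon\bar F$ satisfies assumptions 2.1 and 2.2 for all small $\epsilon>0$. If $d'=d$ and $F(x,w)=f(x)+w$, then $\bar F$ can be chosen of the same form.*

**Remark 2.1.** The neighborhood $\mathcal N$ depends on $F$, $\mu_0$, $p$ and $K$. It is obtained by compactness, so we have no explicit bound on the number of nodes required.

## 3 Related Results in the Literature

### 3.1 Computing Stationary Distributions

The estimators of Glynn and Henderson (2001), Stachurski and Martin (2008), and Braun, Li and Stachurski (2009) require a conditional density that can be evaluated. Hervé and Ledoux (2019) prove total variation convergence for discretizations of the state space, again starting from a transition density. Santos and Peralta-Alva (2005) need no densities, but their conclusions concern weak convergence and moments. Root-$n$ estimators of stationary densities with an unknown shock distribution are known for several classes of models (see Truquet, 2019). These use kernel smoothing. In corollary 2.1 the smoothing is done by the dynamics.

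### 3.2 Fractal Stationary Distributions

Mitra, Montrucchio and Privileggi (2003) showed that existence of a stationary density is delicate even in a log-linear growth model with two shock values. Positive results for contracting maps typically hold for almost every parameter (Solomyak, 1995; Simon, Solomyak and Urbański, 2001). Others concern specially constructed systems, or systems with arithmetic properties, inside a finite-dimensional group (Bourgain, 2012; Benoist and Quint, 2018; Varjú, 2019; Kittle and Kogler, 2024). Brown, Lee, Obata and Ruan (2024, 2025) obtain absolute continuity for open sets of random surface maps with an expanding direction. See also Brown, Eskin, Filip and Rodriguez Hertz (2026).

Our systems contract in every direction and need not be conformal. Our estimates are also uniform over a whole weak neighborhood of shock distributions, which is what yields (2). We know of no earlier result of this form.

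The proof draws on several existing ideas. Rapaport (2024), who computes the dimension of stationary measures for analytic contractions of the line, reduces compositions to Taylor polynomials of high degree. Bárány, Kolossváry and Troscheit (2025) use higher derivatives to distinguish compositions. The bracket argument in lemma 6.1 is in the tradition of Jakubczyk and Sontag (1990). Lemma 6.4 combines limited independence, as in the randomness extractors of Raz (2005), with a splitting into well-placed and degenerate tuples, as in Bourgain and Guth (2011). The step that handles arbitrary discretizations in any dimension is the convolution inequality (6).

## 4 Potential Applications

### 4.1 Growth Models and Vector Autoregressions

In the stochastic Solow model, capital follows $k_{t+1}=W_tk_t^a+bk_t$, where $a,b\in(0,1)$ and $W_t$ lies in a compact interval of positive numbers. In logs,
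$$F(x,w)=\log(we^{ax}+be^x).$$
The slope lies in $(a,1)$, so assumption 2.1 holds on a sufficiently large interval. The one-step impulse fields are $(aw+be^{(1-a)x})^{-1}$. They never vanish, and they are linearly independent for distinct $w$. By lemma 2.1(a), all our results apply. With full depreciation ($b=0$) and $a=1/2$, the model becomes example 2.1 with shock $\log w$, and the conclusions fail.

In higher dimensions, assumption 2.2(i) is automatic for the vector autoregression $X_{t+1}=f(X_t)+W_t$. By lemma 2.1(b), part (ii) holds after an arbitrarily small change in $f$. Both parts hold for a cubic autoregression whose full coefficient vector is the shock, since one step already moves every 3-jet.

### 4.2 Quadrature and Tauchen's Method

Suppose that the probability measure $\mu$ integrates all polynomials of degree at most $M$ exactly, as in Gaussian quadrature. Jackson's theorem gives $d_s(\mu)=O(M^{-s})$. Under our assumptions, therefore,
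$$\|\psi_\mu-\psi\|_p=O(M^{-s})\qquad\text{for every } s.$$

Next, let the true shocks be Markov on $\mathbb W$, with a continuous and positive transition density $\rho_0$ relative to the uniform distribution $\mu_0$. A Gaussian autoregression with each transition conditioned to remain in $\mathbb W$ is an example. Following Tauchen (1986), divide $\mathbb W$ into equal cells and move the probability of each cell to its midpoint. Then $\mu$ is uniform on the midpoints, and $\rho(w,\cdot)$ is the cell average of $\rho_0(w,\cdot)$. This is a $K$-chain with $K$ independent of the grid.

As the grid is refined, finite-horizon distributions converge weakly. The coupling in the proof of lemma 6.6 is uniform in the grid, so the stationary distributions converge weakly too. Theorem 2.3 then gives convergence of densities in $L_p$.

### 4.3 Resampled Shocks

When $\mu_0$ is unknown but $n$ shocks are observed, $\psi_n$ is the stationary density of the model driven by resampled shocks. It can be computed by conditional Monte Carlo. Give $X_0$ a density $u\in C^1_0$. Conditional on a resampled path, $X_t$ has density $T_{w_t}\cdots T_{w_1}u$. The average over $N$ independent paths has mean $P_{\mu_n}^tu$ and integrated variance at most $\Lambda^{dt}\|u\|_2^2/N$.

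By theorem 2.1, the computational error in $L_2$ is $o_P(n^{-1/2})$ when $t$ is a suitable multiple of $\log n$ and $N$ is a suitable power of $n$. The root-$n$ rate thus refers to the number of observed shocks, while the computing cost is polynomial in $n$.

## 5 Conclusion

For the contracting analytic models studied here, discretizing IID shocks preserves the stationary density to the full accuracy of the quadrature rule. Linear models can lack this property. We have not treated unbounded shocks, or policy functions with kinks such as those caused by borrowing constraints. Nor have we shown that $\psi_\mu$ is bounded or continuous. These questions, and explicit bounds on the number of nodes, remain open.

## 6 Technical Appendix

Assumptions 2.1 and 2.2 are in force, except in the proof of lemma 2.1. Constants $C$ may depend on $F$, $\mu_0$ and parameters already fixed. They never depend on $\mu$, $\rho$, the horizon, the initial state or the frequency $R$. "For $\mu$ near $\mu_0$" means for all $\mu$ in a neighborhood with the same dependence. We write $\mu^n$ for product measure and $T_\omega:=T_{w_n}\cdots T_{w_1}$.

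We use two standard facts.

**(A)** Subsets of $\mathbb X\times\mathbb W^n$ defined by equations analytic on a neighborhood of that set, and their coordinate projections, are globally subanalytic. For such sets, projection does not raise dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. A set is Lebesgue null exactly when it has less than full dimension (van den Dries and Miller, 1996; van den Dries, 1998, ch. 4).

**(B)** For a nonzero polynomial $V$ on a cube, there are $C,c>0$ such that $\{|V|\le\eta\}$ has measure at most $C\eta^c$ for all $\eta>0$ (Carbery and Wright, 2001).

The map $(x,w)\mapsto(F(x,w),w)$ is a diffeomorphism near $\mathbb X\times\mathbb W$. Hence, for $u\in C^r_0$, the function $(y,w)\mapsto T_wu(y)$ is $C^r$, with norm at most $C\|u\|_{C^r}$. Also, for each $i\ge1$,
$$\sup_{x\in\mathbb X,\ \omega\in\mathbb W^n}\|D^ig_\omega(x)\|\le C_i\lambda^n. \tag{3}$$
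This is clear for $i=1$. If it holds for lower orders, the chain rule shows that the supremum $a_n$ satisfies $a_{n+1}\le\lambda a_n+C\lambda^{2n}$, which gives (3).

Our first step extends assumption 2.2 to all orders.

**Lemma 6.1.** *For every $k\ge0$ there are $n_0$ and a closed null set $E\subset\mathbb W^{n_0}$ such that $\omega\mapsto j^k_xg_\omega$ has surjective derivative whenever $x\in\mathbb X$ and $\omega\in\mathbb W^{n_0}\setminus E$.*

*Proof.* Let $\mathcal D_k(x,\omega)$ be the span of the jets $j^k_x\xi^\omega_{t,i}$. Multiplication by $Dg_\omega$ is invertible on jets, so the derivative is surjective exactly when $\mathcal D_k(x,\omega)=\mathcal P_k$.

For a vector field $\eta$, let $g^*\eta:=(Dg)^{-1}\eta\circ g$. This induces an isomorphism from $k$-jets at $g(x)$ to $k$-jets at $x$. By the chain rule, $g_\omega^*\mathcal V\subset\mathcal V$, and for concatenated paths
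$$\mathcal D_k(x,\omega\omega')=\mathcal D_k(x,\omega)+g_\omega^*\,\mathcal D_k(g_\omega(x),\omega'). \tag{4}$$

Let $(H_k)$ be the statement that $j^k_y\mathcal V=\mathcal P_k$ for all $y\in\mathbb X$. Under $(H_k)$, every $x$ has a path with $\mathcal D_k(x,\omega)=\mathcal P_k$. Indeed, if $\omega$ maximizes the dimension of this space, then by (4) the space contains $g_\omega^*(j^k_{g_\omega(x)}\mathcal V)=\mathcal P_k$.

We now prove $(H_3)$. By assumption 2.2(ii) and analyticity, $j^3_y\mathcal V=\mathcal P_3$ for a dense set of $y$. By $(H_0)$ and the previous paragraph, the states reachable from any $x$ include an open set, and hence some such $y$. Pulling back from $y$ to $x$ gives $(H_3)$.

Suppose next that $(H_k)$ holds with $k\ge3$. Fix $x$, and choose $\omega$ with $\mathcal D_k(x,\omega)=\mathcal P_k$. For $\eta\in\mathcal V$,
$$\frac{\partial}{\partial w_{t,i}}\,g_\omega^*\eta=[\xi^\omega_{t,i},\,g_\omega^*\eta],\qquad\text{where }[\xi,\zeta]:=D\zeta\,\xi-D\xi\,\zeta .$$
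The $(k+1)$-jet of the left side lies in the finite-dimensional space $j^{k+1}_x\mathcal V$. This space therefore contains $j^{k+1}_x[\xi,\zeta]$ whenever $\xi$ is a combination of the $\xi^\omega_{t,i}$ and $\zeta\in g_\omega^*\mathcal V$.

The $k$-jets of $\xi$ and $\zeta$ can be prescribed freely. Take them homogeneous of degrees $2$ and $k$, so that their bracket is $j^{k+1}_x[\xi,\zeta]$. For a multi-index $\gamma$ with $|\gamma|=k+1$ and unit vectors $e_a,e_b$,
$$[v_b^2e_b,\ v^{\gamma-e_b}e_b]=(\gamma_b-3)\,v^\gamma e_b\qquad(\gamma_b\ge1),$$
$$[v_av_be_b,\ v^{\gamma-e_a}e_b]=(\gamma_b-1)\,v^\gamma e_b\qquad(a\ne b,\ \gamma_a\ge1).$$
The first identity produces $v^\gamma e_b$ unless $\gamma_b\in\{0,3\}$. In those cases the second applies, because $|\gamma|\ge4$. Thus $j^{k+1}_x\mathcal V$ contains all homogeneous maps of degree $k+1$. It also projects onto $\mathcal P_k$, so $(H_{k+1})$ holds. Hence $(H_k)$ holds for all $k$.

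Fix $k$. Surjectivity is open in $x$, and by (4) it survives extension of the path. By compactness, one length $n_1$ serves for all $x$. For each $x$, the paths in $\mathbb W^{n_1}$ where surjectivity fails form the zero set of a nonzero analytic function, namely a Gram determinant. This set has dimension at most $d'n_1-1$.

Put $n_0:=(d+1)n_1$, and let $Z$ be the compact set of pairs in $\mathbb X\times\mathbb W^{n_0}$ where surjectivity fails. By (4), for such a pair each of the $d+1$ blocks of length $n_1$ fails at its own starting state. By (A),
$$\dim Z\le d+(d+1)(d'n_1-1)=d'n_0-1.$$
Take $E$ to be the projection of $Z$ onto $\mathbb W^{n_0}$. □

**Lemma 6.2.** *Let $k$ and $n_0$ be as in lemma 6.1, and let $\eta>0$. We can write $\mu_0^{n_0}=\chi(\omega)\,d\omega+\nu$, where $\chi\ge0$ and the signed measure $\nu$ has total variation at most $\eta$. The image of $\chi\,d\omega$ under $\omega\mapsto j^k_xg_\omega$ has a density that is smooth and compactly supported as a function on $\mathbb X\times\mathcal P_k$. In addition, for all $r\ge0$ and $\tau>0$,*
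$$\|P^{n_0}u\|_{C^r}\le\tau\|u\|_{C^r}+C_{r,\tau}\|u\|_1\qquad(u\in C^r_0). \tag{5}$$

*Proof.* Approximate the density of $\mu_0^{n_0}$ in $L_1$ by a smooth $\chi\ge0$ whose compact support avoids $E$ and the boundary. The map $(x,\omega)\mapsto(x,j^k_xg_\omega)$ is a submersion near $\mathbb X\times\operatorname{supp}\chi$, so the image density is smooth.

For (5), write $P^{n_0}u=\int T_\omega u\,\chi\,d\omega+\int T_\omega u\,d\nu$. The first operator has a smooth kernel. The second has norm at most $C_r\eta$ on $C^r_0$, and $\eta$ is arbitrary. □

We next show that Taylor coefficients remain spread out when shocks are discrete. Fix $k\ge1$. Let $\mathbb G$ be the group of all $a\in\mathcal P_k$ with $a(0)=0$ and $Da(0)$ invertible, under composition truncated at degree $k$. It is an open subset of $\mathbb R^\kappa$, where $\kappa=d\binom{k+d}{d}-d$.

The degree $i$ part of $aa'$ is $Da(0)$ times the degree $i$ part of $a'$, plus a function of the lower parts of $a'$. Left multiplication by $a$ thus has Jacobian $|\det Da(0)|^{\kappa/d}$, and
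$$H(da):=|\det Da(0)|^{-\kappa/d}\,da$$
is left invariant. Right multiplication by $a$ is linear in the coefficients, and it scales $H$ by a positive constant that depends continuously on $a$.

Put $\hat g_{\omega,x}:=j^k_xg_\omega-g_\omega(x)\in\mathbb G$. Then $\hat g_{\omega\omega',x}=\hat g_{\omega',g_\omega(x)}\,\hat g_{\omega,x}$.

Let $b$ be a random element of $\mathbb G$, independent of the shocks. It is obtained by adding to each of the $\kappa$ coefficients of the identity an independent variable with the symmetric triangular density on $[-\frac1{2d},\frac1{2d}]$. Its law $\beta$ has compact support $\mathbb B\subset\mathbb G$ and a continuous $H$-density $\beta_0$.

**Lemma 6.3.** *For $\mu$ near $\mu_0$, all $x\in\mathbb X$, all $n$, and $\omega\sim\mu^n$, the product $b\,\hat g_{\omega,x}$ has Lebesgue density at most $C\Lambda^{3\kappa n}$.*

*Proof.* Let $\Gamma_n(\mu)$ be the supremum of the $H$-density of $b\,\hat g_{\omega,x}$, taken over $x$ as well.

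*Step 1: continuous shocks.* Consider $n+n_0$ steps under $\mu_0$, and decompose the law of the first $n_0$ shocks by lemma 6.2. Let $x'$ be the state and $a\in\mathbb G$ the jet after these steps.

Under $\chi\,d\omega$, the pair $(x',a)$ has bounded density with respect to $dx'\otimes H$. Given $b$ and the later shocks $\omega'$, the map $(x',a)\mapsto(x',b\,\hat g_{\omega',x'}a)$ preserves $dx'\otimes H$. This part therefore contributes at most a constant $C_\eta$ to the density.

For the part $\nu$, condition on the first $n_0$ shocks. The density of $b\,\hat g_{\omega',x'}$ is at most $\Gamma_n(\mu_0)$, and right multiplication by $a$ raises it by a factor $C_0$ independent of $\eta$. Hence
$$\Gamma_{n+n_0}(\mu_0)\le C_\eta+C_0\eta\,\Gamma_n(\mu_0).$$
Taking $\eta=1/(2C_0)$ gives $\Gamma:=\sup_n\Gamma_n(\mu_0)<\infty$.

*Step 2: one block of approximate shocks.* Fix a block length $N$. The $H$-density of $b\,\hat g_{\omega,x}$ at $a$ is the $\mu^N$-integral of a continuous, compactly supported function of $(x,a,\omega)$. Thus $\Gamma_N(\mu)\le2\Gamma$ for $\mu$ near $\mu_0$. Let
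$$S:=\{b_1\,\hat g_{\omega,x}\,b_2^{-1}:\ b_1,b_2\in\mathbb B,\ x\in\mathbb X,\ \omega\in\mathbb W^N\}.$$
By (3), the elements of $S$ have coefficients bounded independently of $N$. Their linear parts have determinant at least $C^{-1}\Lambda^{-dN}$ in modulus. Hence $H(S)\le C\Lambda^{\kappa N}$, with $C$ independent of $N$.

Let $*$ denote convolution on $\mathbb G$. The measure $H|_S*\beta$ has $H$-density $\int_S\beta_0(s^{-1}a)\,H(ds)$ at $a$. If $a$ is a possible value of $b\,\hat g_{\omega,x}$, then $a\mathbb B^{-1}\subset S$. By left invariance, the integral then equals $c_0:=\int\beta_0(s^{-1})H(ds)>0$. With $\sigma:=(2\Gamma/c_0)H|_S$, we obtain
$$\operatorname{Law}(b\,\hat g_{\omega,x})\le\sigma*\beta\qquad(x\in\mathbb X,\ \omega\sim\mu^N). \tag{6}$$
Choose $N$ so large that $\sigma$ has mass at most $\Lambda^{2\kappa N}$. This also fixes the neighborhood.

*Step 3: iteration.* We claim that $\operatorname{Law}(b\,\hat g_{\omega,x})\le\sigma^{*j}*\beta$ for all $x$ when $\omega\sim\mu^{jN}$. Assume this for $j$, take $j+1$ blocks, and condition on the first block $\omega_1$. Since the bound does not depend on the starting state, the conditional law is at most $\sigma^{*j}*\beta*\delta_{\hat g_{\omega_1,x}}$. Integrating over $\omega_1$ and applying (6) proves the claim for $j+1$.

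By left invariance, $\sigma^{*j}*\beta$ has $H$-density at most $\|\beta_0\|_\infty\Lambda^{2\kappa Nj}$. Fewer than $N$ further initial steps cost a bounded factor, so $\Gamma_n(\mu)\le C\Lambda^{2\kappa n}$ for all $n$. On the support of $b\,\hat g_{\omega,x}$, the Lebesgue density of $H$ is at most $C\Lambda^{\kappa n}$. The lemma follows. □

The point of lemma 6.3 is that the cost per coefficient, $\Lambda^{3n}$, does not grow with $k$.

Fix a real, even Schwartz function $\varphi$ on $\mathbb R$ whose Fourier transform equals one on $[-1,1]$. Let $\varphi_R(t):=R\varphi(Rt)$, and let $S_R$ be convolution with $\varphi_R$ in each of the $d$ coordinates.

**Lemma 6.4.** *Fix $K\ge1$ and $A\ge48\cdot16^d\log\Lambda$. There is $c>0$ such that the following holds for $\mu$ near $\mu_0$. Let $R\ge2$ and $n=\lceil A^{-1}\log R\rceil$, and let $Q\le K^n\mu^n$ be a probability measure. Let $f$ and $u$ be real measurable functions bounded by one, and put $f_R:=(S_{2R}-S_R)f$. Then*
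$$\int\Big|\int_{\mathbb X}f_R(g_\omega(x))\,u(x)\,dx\Big|\,Q(d\omega)\le CR^{-c}.$$

*Proof. Step 1: parameters.* Put $i_0:=\lceil2A/\log(1/\lambda)\rceil$ and $\kappa_0:=d\binom{i_0+d}{d}$, so that $\lambda^{ni_0}\le R^{-2}$. Choose $k_0\ge i_0$ so large that $m:=\binom{k_0+d}{d}$ satisfies
$$A^{-1}\log K+2\kappa_0\le dm/16.$$
We apply lemma 6.3 with $k:=16k_0+7$. Since $\kappa\le16^ddm$, we also have $3\kappa A^{-1}\log\Lambda\le dm/16$. Finally, let
$$\ell:=R^{-2/(k+1)},\qquad\eta:=R^{-1/12},$$
and note that $\ell^{2k_0+1}=R^{-1/4}$.

By telescoping, $f_R=\sum_{a=1}^df_a$, where $f_a$ is the convolution of a bounded function with $\varphi_{2R}-\varphi_R$ in coordinate $a$. Thus $|f_a|\le C$ and $|\nabla f_a|\le CR$. The Fourier transform of $\varphi_{2R}-\varphi_R$ vanishes on $[-R,R]$.

Partition $\mathbb X$ by a grid of mesh $\ell$. There are $O(\ell^{-d})$ pieces. Choose a point $x_0$ in a piece and rescale by $\ell$. It suffices to bound the expected modulus of
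$$\int_{[-1,1]^d}f_a(g_\omega(x_0+\ell z))\,\tilde u(z)\,dz \tag{7}$$
by $CR^{-c}$, where $|\tilde u|\le1$ and $\tilde u(z)=0$ unless $x_0+\ell z\in\mathbb X$.

*Step 2: reduction to a random polynomial.* Condition $b$ on the event that all its perturbations of degree at most $i_0$ have modulus at most $R^{-2}/(2d)$. This event has probability at least $R^{-2(\kappa_0-d)}$. Let $b_0$ be independent and uniform on $[0,R^{-2}]^d$, let $\omega\sim Q$, and set
$$\Pi:=g_\omega(x_0)+b_0+b\,\hat g_{\omega,x_0}\in\mathcal P_k.$$

The coefficients of $\Pi-j^k_{x_0}g_\omega$ are $O(R^{-2})$. For the low-degree perturbations this follows from the conditioning. Each remaining perturbation multiplies more than $i_0$ coefficients of $\hat g_{\omega,x_0}$, and each of these is $O(\lambda^n)$ by (3). The Taylor remainder is $O(\ell^{k+1})=O(R^{-2})$. Hence (7) differs by $O(R^{-1})$ from $I(\Pi)$, where
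$$I(\pi):=\int_{[-1,1]^d}f_a(\pi(\ell z))\,\tilde u(z)\,dz.$$

By lemma 6.3 and step 1, the density of $\Pi$ is at most $CK^n\Lambda^{3\kappa n}R^{2\kappa_0}\le CR^{dm/8}$. Moreover, $\Pi$ lies in a fixed ball. Choose a Schwartz function $\Theta\ge0$ on $\mathcal P_k$ that is at least one on this ball and has Fourier transform supported in the unit ball. Then
$$\operatorname{Law}(\Pi)\le CR^{dm/8}\,\Theta(\pi)\,d\pi. \tag{8}$$

*Step 3: degenerate tuples.* Split $[-1,1]^d$ into congruent cubes $U$ with side comparable to $\eta$, and write $I=\sum_UI_U$ accordingly. Then $|I_U|\le C|U|$ and
$$\mathbb E|I(\Pi)|^m\le\sum_{U_1,\dots,U_m}\mathbb E\prod_{i=1}^m|I_{U_i}(\Pi)|. \tag{9}$$
Let $V(z_1,\dots,z_m):=\det(z_i^\gamma)_{i\le m,\,|\gamma|\le k_0}$. This polynomial is nonzero because the monomials are linearly independent. Call a tuple *good* if $|V|\ge\eta$ throughout $U_1\times\cdots\times U_m$. For every other tuple, the product lies in $\{|V|\le C\eta\}$. By (B), those tuples contribute at most $C\eta^{c_1}$ to (9), for some $c_1>0$.

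*Step 4: good tuples.* Fix a good tuple. For $z_i,z_i'\in U_i$, define
$$\mathcal I(z,z'):=\int\prod_{i=1}^mf_a(\pi(\ell z_i))\,f_a(\pi(\ell z_i'))\;\Theta(\pi)\,d\pi.$$
We claim that $\mathcal I=0$ unless $|z_i-z_i'|\le CR^{-3/4}\eta^{-2}$ for every $i$. By symmetry we may take $i=1$ and $z_1\ne z_1'$. Put
$$h(y):=V(y,z_2,\dots,z_m)\,V(y,z_2',\dots,z_m')\,\Big\langle y-z_1',\frac{z_1-z_1'}{|z_1-z_1'|}\Big\rangle.$$
This polynomial has bounded coefficients and degree at most $2k_0+1$. It vanishes at all $2m$ points except $z_1$, and $|h(z_1)|\ge\eta^2|z_1-z_1'|$. For a small constant $c_2$, the polynomial map
$$\pi^*(v):=c_2\,\ell^{2k_0+1}h(v/\ell)\,e_a\in\mathcal P_k$$
has coefficient norm at most one.

Compute $\mathcal I$ by integrating first along the lines $\pi+t\pi^*$. Only one of the $2m$ factors varies along such a line. It has the form $f_a(y+t\tau e_a)$, with $|\tau|\ge c_2R^{-1/4}\eta^2|z_1-z_1'|$. The Fourier transform of $t\mapsto\Theta(\pi+t\pi^*)$ is supported in $[-1,1]$. In the variable $t\tau$, that support is contained in $[-R,R]$ whenever $R|\tau|\ge1$. In that case convolution with $\varphi_{2R}-\varphi_R$ annihilates the weight, and every line integral vanishes. This proves the claim.

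It follows that $\mathcal I$, which is bounded, vanishes outside a fraction $(CR^{-3/4}\eta^{-3})^{dm}=CR^{-dm/2}$ of $\prod_i(U_i\times U_i)$. By the Cauchy–Schwarz inequality and (8),
$$\Big(\mathbb E\prod_i|I_{U_i}(\Pi)|\Big)^2\le CR^{dm/8}\int\prod_iI_{U_i}(\pi)^2\,\Theta(\pi)\,d\pi\le CR^{-3dm/8}\prod_i|U_i|^2.$$
Summing in (9) gives $\mathbb E|I(\Pi)|^m\le C\eta^{c_1}+CR^{-3dm/16}$. Jensen's inequality completes the proof. □

We now treat IID and Markov shocks together. For a $K$-chain, a density $u(x,w)$ of $(X_t,W_t)$ with respect to $dx\,\mu(dw)$ is updated by
$$Lu(\cdot,w'):=\int\rho(w,w')\,T_wu(\cdot,w)\,\mu(dw).$$
We apply $L$ to measurable $u$ with $u(\cdot,w)\in C^1_0$ and $\|u\|_{C^1}:=\sup_w\|u(\cdot,w)\|_{C^1}<\infty$. When $K=1$ and $u$ does not depend on $w$, we have $Lu=P_\mu u$.

Put $\theta_0:=\max\{\lambda,1-1/K\}^{1/2}$. Fix $B\ge1/\theta_0$ such that $\|Lu\|_{C^1}\le B\|u\|_{C^1}$ for all $K$-chains.

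**Lemma 6.5.** *For each $\epsilon>0$, and for $\mu$ near $\mu_0$, every $K$-chain satisfies $\|L^ju\|_\infty\le Ce^{\epsilon j}\|u\|_\infty$ for all $j$.*

*Proof.* Choose $\zeta\in C^1_0$ with $0\le\zeta\le1$ and $\zeta=1$ on $F(\mathbb X\times\mathbb W)$. Let $v_j:=\int L^j\zeta(\cdot,w)\,\mu(dw)$. From the definition of $L$,
$$L^j\zeta\le Kv_j,\qquad v_{j+1}\le KP_\mu v_j,\qquad\|v_j\|_1=\|\zeta\|_1,\qquad\|v_j\|_{C^1}\le CB^j.$$

Let $n_0$ be as in (5), and let $N$ be a positive multiple of $n_0$. For $j\le N$, the functions $\omega\mapsto T_\omega v_j(y)$ on $\mathbb W^{n_0}$ are uniformly bounded and uniformly Lipschitz. Hence $\|(P_\mu^{n_0}-P^{n_0})v_j\|_\infty\le1$ for $\mu$ near $\mu_0$. Applying (5) with $r=0$ and $\tau=K^{-n_0}/2$ gives
$$\|v_{j+n_0}\|_\infty\le\tfrac12\|v_j\|_\infty+C\qquad(j\le N),$$
with $C$ independent of $N$.

Since $L^N\zeta$ vanishes where $\zeta\ne1$, we get $L^N\zeta\le C_1\zeta$, with $C_1$ independent of $N$. Choose $N$ with $C_1\le e^{\epsilon N}$ and iterate, using positivity of $L$ and the bound $|Lu|\le C\|u\|_\infty\zeta$. □

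**Lemma 6.6.** *For each $p\in[1,\infty)$ there is $\theta<1$ such that the following holds for $\mu$ near $\mu_0$ and every $K$-chain. If $\iint u\,dx\,d\mu=0$, then*
$$\sup_w\|L^ju(\cdot,w)\|_p\le C\theta^j\|u\|_{C^1}\qquad(j\ge0).$$

*Proof.* We may assume $j\ge2$ and $\|u\|_{C^1}=1$. Fix $w^*$ and put $u_j:=L^ju(\cdot,w^*)$. We first take $p=1$ and treat three ranges of frequencies.

*High frequencies.* We have $\|u_j-S_Ru_j\|_1\le CR^{-1}\|\nabla u_j\|_1\le CB^j/R$.

*Low frequencies.* For $|f|\le1$, we have $\int f\,S_Ru_j=\iint h\,u\,dx\,d\mu$, where
$$h(x,w):=\mathbb E\big[\rho(W_{j-1},w^*)\,S_Rf(X_j)\,\big|\,X_0=x,\ W_0=w\big].$$
Since $\rho\ge1/K$, two copies of the shock process can be coupled so that they merge with probability at least $1/K$ at each date and then stay together. If they merge by date $j/2$, the states at date $j$ differ by at most $C\lambda^{j/2}$. Hence $h$ has oscillation at most $CR\theta_0^j$ for $R\ge1$. Because $u$ integrates to zero, $\|S_Ru_j\|_1\le CR\theta_0^j$.

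*Intermediate frequencies.* Use lemma 6.4 with $A:=\max\{48\cdot16^d\log\Lambda,\ 4\log B\}$. If $2\le R\le B^{2j}$, the corresponding $n$ is at most $\lceil j/2\rceil\le j-1$. With $\tilde u:=L^{j-n-1}u$,
$$u_j=\iint\rho(w_n,w^*)\;T_\omega\big[T_{w_0}\tilde u(\cdot,w_0)\big]\;Q_{w_0}(d\omega)\,\mu(dw_0),$$
where $Q_{w_0}\le K^n\mu^n$ is the law of the $n$ shocks that follow $w_0$. By lemma 6.5, the bracketed function is bounded by $Ce^{\epsilon j}$. Integrating against $f_R$, applying lemma 6.4 and taking the supremum over $f$ gives
$$\|(S_{2R}-S_R)u_j\|_1\le CR^{-c}e^{\epsilon j}.$$

Let $R_0$ and $R_1$ be the smallest powers of two with $R_0\ge\theta_0^{-j/2}$ and $R_1\ge B^{2j}$. Use the low-frequency bound at $R_0$, the high-frequency bound at $R_1$, and the intermediate bound at the powers of two in $[R_0,R_1)$. This yields
$$\|u_j\|_1\le C\big(\theta_0^{j/2}+B^{-j}+\theta_0^{cj/2}e^{\epsilon j}\big).$$
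The constant $c$ does not depend on $\epsilon$, so a small $\epsilon$ gives geometric decay.

For $p>1$, use $\|u_j\|_p\le\|u_j\|_1^{1/p}\|u_j\|_\infty^{1-1/p}$ and apply lemma 6.5 with a smaller $\epsilon$. □

*Proof of theorem 2.1.* Apply lemma 6.6 with $K=1$ to $P_\mu u-u$. This gives $\|P_\mu^{t+1}u-P_\mu^tu\|_p\le C\theta^t\|u\|_{C^1}$. Hence $P_\mu^tu$ converges geometrically in $L_p$, and therefore in $L_1$. The limit is a density fixed by $P_\mu$, so it represents the unique stationary distribution. □

*Proof of theorem 2.2.* Let $\Sigma_\mu:=\sum_{t\ge0}P_\mu^t$, acting on functions with zero integral. By lemma 6.6, $\Sigma_\mu$ is bounded from $C^1_0$ to $L_p$, uniformly over $\mathcal N$.

For $\mu=\mu_0$, combine lemma 6.6 with (5), taking $\tau=1/2$. For each $r\ge1$, this shows that $P^t$ decays geometrically in norm on the functions in $C^r_0$ with zero integral. Thus $\Sigma:=\Sigma_{\mu_0}$ is bounded on each of these spaces. For a smooth density $u$ supported in $\mathbb X$, we have $\psi=u+\Sigma(Pu-u)$. Hence $\psi$ is smooth, and $w\mapsto\Phi_w$ is continuous into every $C^r_0$.

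Let $\Delta:=P_\mu-P$. The function $\Delta u=\int T_wu\,d(\mu-\mu_0)$ has zero integral, and
$$\|\Delta u\|_{C^r}\le C\,d_s(\mu)\,\|u\|_{C^{r+s}}. \tag{10}$$
Since $P_\mu\psi-\psi=\Delta\psi$, theorem 2.1 gives $\psi_\mu-\psi=\Sigma_\mu\Delta\psi$. The first bound in (2) now follows from (10).

Next, put $v:=\Sigma\Delta\psi=\int\Phi_w\,\mu(dw)$. Then $\Delta\psi=(I-P)v=(I-P_\mu)v+\Delta v$. Because $v$ has zero integral, $\Sigma_\mu(I-P_\mu)v=v$. Therefore
$$\psi_\mu-\psi=v+\Sigma_\mu\Delta v.$$
Two applications of (10) give $\|\Delta v\|_{C^1}\le C\,d_s(\mu)\|v\|_{C^{1+s}}\le C\,d_s(\mu)^2$, which proves the second bound. □

*Proof of corollary 2.1.* The map $\mu\mapsto\psi_\mu$ is continuous on $\mathcal N$, being a uniform limit of the maps $\mu\mapsto P_\mu^tu$. Hence $\psi_n$ is measurable. Almost surely $\mu_n\to\mu_0$ weakly, so $d_1(\mu_n)\to0$, and consistency follows from (2).

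Take $s>d'/2$. Point masses form a bounded set in the dual of the Sobolev space $H^s(\mathbb W)$, and $C^s(\mathbb W)$ embeds in $H^s(\mathbb W)$. Computing the variance of a sample mean in this dual Hilbert space gives $\mathbb E\,d_s(\mu_n)^2=O(1/n)$. By (2),
$$\sqrt n(\psi_n-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\Phi_{W_i}+o_P(1)\qquad\text{in }L_p.$$
The summands are IID, centered and bounded in the separable Hilbert space of $H^r(\mathbb R^d)$ functions supported in $\mathbb X$. For $r>d/2$ this space embeds in $L_p$. The central limit theorem for IID square-integrable elements of a separable Hilbert space (Bosq, 2000) completes the proof. □

*Proof of theorem 2.3.* Uniqueness follows from the coupling in lemma 6.6. Fix a density $u\in C^1_0$ and apply that lemma to $Lu-u$. Then $L^ju$ converges to a stationary density.

The $X$-marginal $\psi'$ of the limit is within $C\theta^j$ in $L_p$ of the $X$-marginal of $L^ju$, which has $C^1$ norm at most $CB^j$. Hence $\|\psi'-S_R\psi'\|_p\le C(\theta^j+B^j/R)$ for every $j$. Choosing $j=\lfloor\log R/(2\log B)\rfloor$ bounds this by $CR^{-\alpha'}$ for some $\alpha'>0$ and all $R\ge1$. The same holds for $\psi''$.

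The gradient of the kernel of $S_R$ has $L_p$ norm at most $CR^{d+1}$. Therefore
$$\|\psi'-\psi''\|_p\le CR^{-\alpha'}+CR^{d+1}\,\mathsf W_1(\psi',\psi'').$$
Optimizing over $R\ge1$ gives the result. □

*Proof of lemma 2.1.* (a) When $d=1$, the space $\mathcal P_3$ has dimension four. Four analytic functions on an interval are linearly independent exactly when their Wronskian is nonzero at some point.

(b) By compactness, assumptions 2.1 and 2.2(i) persist for small $\epsilon$. Fix $x_0\in\mathbb X$ and a basis $(\xi_j)$ of $\mathcal P_3$ with $\xi_j(0)\ne0$ for all $j$.

Choose distinct points $w^j\in\mathbb W$ and scalar polynomials $h_j$ with $h_j(w^i)=0$ and $\partial_1h_j(w^i)=\delta_{ij}$. Put $\bar F(x,w):=x+\sum_jh_j(w)\,\xi_j(x-x_0)$. For the model $(1-\epsilon)F+\epsilon\bar F$, consider the 3-jets at $x_0$ of the one-step impulse fields of the first shock coordinate at the points $w^j$. Their determinant is a rational function of $\epsilon$ that is nonzero at $\epsilon=1$. It is therefore nonzero for all small $\epsilon>0$.

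In the additive case, choose distinct points $y_j$ in the interior of $f(x_0)+\mathbb W$. The flow box theorem and polynomial interpolation give a polynomial map $\bar f$ such that $D\bar f(y_j)$ is invertible and $j^3_{y_j}((D\bar f)^{-1}e_1)=\xi_j$. Let $f_\epsilon:=(1-\epsilon)f+\epsilon\bar f$.

By the same determinant argument, for small $\epsilon>0$ the 3-jets of the impulse field $(Df_\epsilon)^{-1}e_1$ at the points $y_j$ form a basis. Each $y_j$ is reached from $x_0$ in one step. The maps involved differ only by translations, so they pull jets back to $x_0$ by the same isomorphism. This gives assumption 2.2(ii). □
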